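# Co-Training Halfspaces under Expansion: A Polynomial-Time Algorithm and Its Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-training uses unlabeled examples with two views to turn a weak predictor into an accurate one. It succeeds statistically when the bipartite graph linking the views is an expander within each class. Efficient algorithms for halfspaces have needed much more: the views must be independent given the label, or satisfy a density-ratio relaxation of independence. We give an efficient algorithm that assumes only expansion about the dependence between the views. If each view has an isotropic log-concave marginal, then for every fixed expansion $\varphi>0$ it learns homogeneous halfspaces to error $\epsilon$ in polynomial time, starting from a weak predictor or from one labeled example. For Gaussian marginals and a weak predictor with constant advantage, it takes time $d^{\tilde O(1/\varphi^2)}\mathrm{poly}(1/\epsilon)$ and tolerates label noise of rate $\Omega(\varphi\epsilon)$. We prove a statistical query lower bound of $d^{\Omega(1/\varphi^2)}$ for the same problem, so the exponent is optimal in that model up to logarithmic factors.

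## 1 Introduction

Data often comes with two views that each suffice for prediction, such as a web page and the links pointing to it, or two crops of an image. Accurate classifiers for the two views must agree, and agreement can be measured without labels. Co-training (Blum and Mitchell, 1998) exploits this to learn from mostly unlabeled data.

Agreement carries no information when the views are identical, so their dependence has to be restricted. Balcan, Blum and Yang (2004) proposed a mild restriction called *expansion*: within each class, no set of first views is paired almost exclusively with a set of second views. We study the computational question that this leaves open:

> *Can halfspaces be co-trained in polynomial time when all we know about the dependence between the views is that it is expanding?*

The case of views that are independent given the label is well understood. Halfspaces are then learnable in polynomial time from one labeled example (Balcan and Blum, 2010). Blum and Balcan (2007) asked whether independence can be weakened without losing efficiency. Blum and Mansour (2017) weakened it to *weak dependence*, for centered distributions with a margin. This condition requires the joint law of the views in each class to be at least a fixed multiple of the product of its marginals.

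Weak dependence fails for simple correlated views. Let $y$ be a uniform sign, let $g,g'$ be independent standard Gaussians, and set
$$x=(y|g|,\,z),\qquad x'=(y|g'|,\,z'),\tag{1}$$
where $z,z'\in\mathbb R^{d-1}$ are standard Gaussian vectors with correlation $1/\sqrt2$. The density ratio has infimum zero, yet the expansion is at least $1/2$. Linear correlation is also misleading here: the label direction has correlation $2/\pi<1/\sqrt2$, the least of all directions.

Existing guarantees under expansion do not give an efficient algorithm for halfspaces. Balcan et al. (2004) need a base learner that is almost never confident and wrong. Later analyses bound the error of a classifier with small disagreement, and leave aside the problem of finding one (Wei et al., 2021; Lang et al., 2024).

We answer the question affirmatively when each view is isotropic log-concave. The coupling of the views can be any expanding one.

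- From a weak predictor and no labels, we reach error $\epsilon$ in time $d^{K}\mathrm{poly}(1/\epsilon)$, where $K$ depends only on the expansion $\varphi$ and the predictor's advantage. For Gaussian marginals and constant advantage, $K=\tilde O(1/\varphi^2)$ (Theorem 3.1).
- One labeled example can replace the weak predictor, at the cost of a larger constant exponent (Theorem 3.2).
- At the noise level that our algorithm tolerates, statistical query algorithms need exponent $\Omega(1/\varphi^2)$, even with a weak predictor and $d^{0.9}$ labels. With no noise and no weak predictor, they need exponent $\Omega(1/\varphi)$ (Theorem 4.1).

Our algorithm works with the additive function $f(x)-g(x')$. Expansion implies that if this function is small on the observed pairs, then $f$ is nearly constant on each class. This holds for arbitrary $f$ and $g$, so we can relax halfspaces to a linear space of functions and minimize disagreement by convex programming. Piecewise polynomials supported near the current decision boundary keep the degree independent of $\epsilon$.

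## 2 Problem Setup

An example is a triple $(x,x',y)\in\mathbb R^d\times\mathbb R^d\times\{\pm1\}$ drawn from an unknown distribution $P$, with $d\ge2$. An unlabeled example is the pair $(x,x')$. We write $P_b$ for $P$ conditioned on $y=b$.

For $\varphi\in(0,1]$, we call $P$ **$\varphi$-expanding** if for both labels $b$ and all measurable $S,S'\subseteq\mathbb R^d$,
$$P_b\big(\mathbf 1_S(x)\ne\mathbf 1_{S'}(x')\big)\ \ge\ \varphi\,\min\big\{P_b(x\in S,\,x'\in S'),\ P_b(x\notin S,\,x'\notin S')\big\}.\tag{2}$$
This is the condition of Balcan et al. (2004). They impose it on the positive class only, whereas we impose it on both classes.

We call $P$ **$\eta$-linear** if there are unit vectors $w,w'$ such that each of $\mathrm{sign}(w\cdot x)$ and $\mathrm{sign}(w'\cdot x')$ differs from $y$ with probability at most $\eta$. The noise is otherwise arbitrary, and $\eta=0$ is the classical setting. A **$\beta$-weak predictor** is a function $h_0:\mathbb R^d\to\{\pm1\}$, given as an oracle, with $\mathrm{Cov}(h_0(x),y)\ge\beta$. The error of a classifier is the probability that it differs from $y$.

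Our algorithms use expansion only through the following proposition, proved in Appendix A.1.

**Proposition 2.1.** *Let $P$ be $\varphi$-expanding, let $f(x)$ and $g(x')$ be square integrable, and let $m_b$ be a median of $f(x)$ under $P_b$. Then*
$$\mathbb E|f(x)-m_y|\le\frac2\varphi\,\mathbb E|f(x)-g(x')|,\tag{3}$$
$$\mathbb E(f(x)-m_y)^2\le\frac{36}{\varphi^2}\,\mathbb E(f(x)-g(x'))^2.\tag{4}$$

**Relationship to density ratios.** These are forms of Cheeger's inequality. On finite spaces, (4) also follows, up to constants, from Cheeger's inequality and Theorem 3.1 of Dong and Ma (2022). That theorem compares the norms of an additive function under two distributions through the spectral gap of a bipartite graph, with no bound on their joint density ratio. Here the two distributions are $P_b$ and the product of its marginals.

Let $p=P_b(x\in S)$. The minimum in (2) is at most $\min\{p,1-p\}$, so weak dependence with factor $\lambda$ implies $\lambda$-expansion. In example (1), two first views that are independent given $y$ can be paired with a common second view, by taking $z'$ to be the normalized sum of their $z$-parts. By the triangle inequality, the left side of (2) is at least $p(1-p)$, which gives $\varphi\ge1/2$.

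**Additional notations.** The letters $c,C$ denote positive absolute constants that may change between lines. The notation $\tilde O(\cdot)$ hides logarithms of its argument, and $\gamma$ is the standard Gaussian density on $\mathbb R$. We set $\mathrm{sign}(0)=1$ and $\Pi_k(x)=(x^{\otimes i})_{0\le i\le k}$. If $e$ is a unit vector and $p$ is a univariate polynomial of degree at most $k$, then $p(e\cdot x)=a\cdot\Pi_k(x)$ for a vector $a$ whose norm is that of the coefficient vector of $p$.

## 3 Main Results

Section 3.1 treats the classical task of improving a weak predictor. Section 3.2 shows how to obtain such a predictor from a single label.

### 3.1 Learning from a Weak Predictor

**Theorem 3.1.** *There are a constant $c>0$, a function $K:(0,1]\to\mathbb N$ and an algorithm with the following guarantee. Suppose that $x$ and $x'$ each have an isotropic log-concave law, and that $P$ is $\varphi$-expanding and $\eta$-linear with $\eta\le c\varphi\min\{\beta,\epsilon\}$. Given $\varphi,\beta,\epsilon\in(0,1]$, a $\beta$-weak predictor and unlabeled examples, the algorithm runs in time*
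$$d^{K(\varphi\beta)}\,\mathrm{poly}(1/\epsilon).$$
*With probability at least $0.95$, it returns a halfspace of error at most $\epsilon$ for each view. If both marginals are standard Gaussian, one can take $K(s)=\tilde O(1/s^2)$.*

The theorem applies to every positive constant expansion, however small, and needs no margin. In example (1) it gives a fully polynomial running time.

**Proof sketch of Theorem 3.1.** Suppose that two known linear spaces, one for each view, contain functions within $L^1$ distance $\alpha$ of the label. Over these spaces we solve the convex program
$$\text{minimize }\ \mathbb E|f(x)-g(x')|\quad\text{subject to }\ \mathrm{Cov}(f(x),h_0(x))\ge\beta/2.\tag{5}$$
Its value is $O(\alpha)$, so by (3) the solution $f$ is within $O(\alpha/\varphi)$ of a function of the label. The constraint keeps the two values of that function apart. Thresholding $f$ therefore gives error $O(\alpha/(\varphi\beta))$.

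Polynomials of constant degree achieve $\alpha=c\varphi\beta$, which gives a small constant error. Reaching error $\epsilon$ with polynomials alone would require a degree that grows with $1/\epsilon$. Instead, we use the current classifier to label fresh examples and fit a halfspace in each view with a noise-tolerant learner.

If these halfspaces are within angle $\theta$ of the targets, almost all of their mistakes lie in a band of width $O(\theta)$, for fixed $\varphi$. We cut the band into slabs and allow a separate polynomial on each slab. Relative accuracy $c\varphi$ inside the band now gives $\alpha=c\varphi\theta$, and solving (5) again halves the angle. The degree is the same in all of these $O(\log(1/\epsilon))$ rounds. The full proof is in Appendix A.2.

### 3.2 Learning from One Labeled Example

**Theorem 3.2.** *Suppose that $x$ and $x'$ each have an isotropic log-concave law, and that $P$ is $\varphi$-expanding and $\eta$-linear with $\eta\le c\varphi\min\{\varphi,\epsilon\}$. There is an algorithm that uses one labeled example and runs in time $d^{K'(\varphi)}\mathrm{poly}(1/\epsilon)$, where $K'$ depends only on $\varphi$. With probability at least $0.9$, it returns a halfspace of error at most $\epsilon$ for each view. For standard Gaussian marginals, $K'(\varphi)=\tilde O(1/\varphi^4)$.*

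**Proof sketch of Theorem 3.2.** Without $h_0$, we exclude constant solutions by requiring $\mathrm{Var}(f)=1$. We also replace the objective in (5) by $\mathbb E(f-g)^2$, which turns the program into an eigenvalue problem. By (4), the solution determines the label up to a global sign and a small constant error. The labeled example fixes the sign, and Theorem 3.1 then applies. The full proof is in Appendix A.3.

## 4 Lower Bounds

We next show that the exponent has to grow as the expansion decreases. We use the statistical query (SQ) model of Kearns (1998). A query is a function $q(x,x')\in[-1,1]$, and the answer is any number within a tolerance $\tau$ of $\mathbb E_P\,q$. Estimating such an answer by sampling takes about $1/\tau^2$ examples.

An **SQ learner with exponent $\kappa$** receives $d^{0.9}$ labeled examples and makes up to $\exp(d^{0.9})$ adaptive queries of tolerance $d^{-\kappa}$. Its computation is unrestricted. It *succeeds* on $P$ if, for all valid answers, with probability at least $1/2$ it outputs a classifier for the first view with error at most $1/5$.

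**Theorem 4.1.** *There is a constant $c>0$ such that the following holds for $0<\varphi\le c$ and all sufficiently large $d$, depending on $\varphi$ and $\eta$. Consider the $\varphi$-expanding distributions in which both views are standard Gaussian.*

*(a) Let $0<\eta\le\varphi$ and $\kappa=\lfloor c/(\varphi^2\log(2\varphi/\eta))\rfloor\ge1$. No SQ learner with exponent $\kappa$ succeeds on all such distributions that are $\eta$-linear and have $\mathrm{sign}(x_1)$ as a $\frac12$-weak predictor.*

*(b) No SQ learner with exponent $\kappa=\lfloor c/\varphi\rfloor$ succeeds on all such distributions that are $0$-linear.*

When $\eta$ is a small constant multiple of $\varphi$, both Theorem 3.1 and part (a) apply. The first round of our algorithm already achieves error $1/5$. It is a convex program whose objective, constraint and subgradients are expectations, so it can be run with statistical queries (see Feldman, Guzmán and Vempala, 2017). The optimal SQ exponent for this problem is therefore $\tilde\Theta(1/\varphi^2)$. The same holds for $\eta=\varphi^{A}$ with any constant $A>1$.

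**Proof sketch of Theorem 4.1.** We start from two Gaussian views with correlation $\cos\theta$, where $\theta=\Theta(\varphi)$. The pairs that cross a hidden hyperplane mostly lie within distance $O(\varphi)$ of it. Polynomials of degree $c/\varphi^2$ cannot concentrate on so thin a region. We can therefore delete these pairs and reweight the others without changing any low-degree moment in the hidden direction.

The remaining weights change by a constant factor, so each class still expands. Mixing in pairs of identical views restores exactly Gaussian marginals. The full proof is in Appendix A.4.

## 5 Related Works

The closest works are Balcan et al. (2004) and Blum and Mansour (2017). Compared with the latter, we assume much less about the dependence between the views, and we assume log-concave marginals in place of a margin. Diakonikolas et al. (2024) give efficient co-training algorithms for further classes, under weak dependence and with active label queries. Wang and Zhou (2017) give a broad account of the statistical theory.

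Several of our tools come from earlier work.

- Penalizing disagreement between views is known as co-regularization (Sindhwani et al., 2005). Program (5) is also a function-space analogue of the cut improvement method of Andersen and Lang (2008).
- The eigenvalue problem in Theorem 3.2 is a form of nonlinear canonical correlation analysis. HaoChen et al. (2021) prove related guarantees for spectral representations.
- Polynomial approximation in $L^1$ was used for agnostic learning by Kalai et al. (2008), and localization to a band by Awasthi, Balcan and Long (2017). Daniely (2015) combined the two in supervised learning.
- Our lower bound uses the hidden-direction method of Diakonikolas, Kane and Stewart (2017), the correlation argument of Feldman, Grigorescu, Reyzin, Vempala and Xiao (2017), and moment matching by duality as in Diakonikolas et al. (2021). We verify expansion with the rotation argument of Kindler and O'Donnell (2012).

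## 6 Conclusions

For log-concave views, any constant expansion suffices to co-train homogeneous halfspaces in polynomial time. For Gaussian views with a weak predictor and a small amount of noise, the optimal SQ exponent is $\tilde\Theta(1/\varphi^2)$. Three questions remain open:

1. Without noise or a weak predictor, our bounds on the Gaussian exponent are $\Omega(1/\varphi)$ and $\tilde O(1/\varphi^4)$. What is the correct value?
2. How must the exponent grow for general log-concave marginals? Our upper bound there is not explicit.
3. Does expansion of one class suffice for an efficient algorithm?

## A Missing Proofs

### A.1 Proof of Proposition 2.1

We work under a fixed $P_b$ and average over $b$ at the end. For sets $S,S'$, let $p=P_b(x\in S)$ and let $D$ be the left side of (2). The two probabilities on the right of (2) are at least $p-D$ and $1-p-D$. Hence $D\ge\varphi(\min\{p,1-p\}-D)$, which gives
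$$D\ge\tfrac\varphi2\min\{p,1-p\}.$$
Apply this to $S=\{f>t\}$ and $S'=\{g>t\}$ and integrate over $t\in\mathbb R$. The integral of $D$ is $\mathbb E|f-g|$, and the integral of $\min\{p,1-p\}$ is $\mathbb E|f-m_b|$. This proves (3), using only integrability.

For (4), subtract $m_b$ from both functions. Then $f|f|$ has median zero. The inequality just proved and Cauchy–Schwarz give
$$\tfrac\varphi2\|f\|_2^2\le\mathbb E\big|f|f|-g|g|\big|\le\mathbb E\big[|f-g|(|f|+|g|)\big]\le\|f-g\|_2\big(2\|f\|_2+\|f-g\|_2\big).$$
If $\|f-g\|_2\le\|f\|_2$, this yields $\|f\|_2\le(6/\varphi)\|f-g\|_2$. Otherwise that bound is immediate. ∎

### A.2 Proof of Theorem 3.1

By Lemma B.1(a) and the bound on $\eta$, both labels have probability at least $1/3$. In particular, $\mathrm{Var}(y)\ge8/9$.

Call a feature map $\Phi$ *$B$-bounded* if its dimension is at most $B$, it is computable in time $\mathrm{poly}(B)$, and $\mathbb E\|\Phi\|^4\le B^4$. By Lemma B.1(d), $\Pi_k$ is $d^{O(k\log(k+1))}$-bounded. We first analyze program (5).

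**Lemma A.1.** *Let $\Phi,\Phi'$ be $B$-bounded. Suppose that vectors $a_*,a_*'$ of norm at most $B$ satisfy*
$$\mathbb E|a_*\cdot\Phi(x)-y|\le\alpha,\qquad\mathbb E|a'_*\cdot\Phi'(x')-y|\le\alpha.$$
*Given a $\beta$-weak predictor $h_0$ and unlabeled examples, in time $\mathrm{poly}(B,1/\alpha,1/\zeta)$ we can find a classifier $h(x)$ that has error at most $C\alpha/(\varphi\beta)$ with probability at least $1-\zeta$.*

*Proof.* We may assume $\alpha\le\varphi\beta/200$, since the claim is otherwise trivial for $C=200$. Write $f=a\cdot\Phi(x)$ and $g=a'\cdot\Phi'(x')$, with $\|a\|,\|a'\|\le B$.

Estimate $\mathbb E|f-g|$, $\mathbb Ef$ and $\mathrm{Cov}(f,h_0)$ from $n$ examples. By symmetrization and the contraction inequality, the largest estimation error over all $(a,a')$ has expectation $O(B^2/\sqrt n)$. By Markov's inequality, polynomially many examples make every error at most $\alpha$ with probability $1-\zeta$. Assume that this happens.

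Solve the empirical version of (5) over these $(a,a')$, to additive accuracy $\alpha$. The pair $(a_*,a_*')$ has empirical covariance at least $\beta-3\alpha\ge3\beta/4$ and empirical objective at most $3\alpha$. The computed solution therefore satisfies
$$\mathbb E|f-g|\le5\alpha,\qquad\mathrm{Cov}(f,h_0)\ge\beta/2-\alpha.$$
By (3), $\mathbb E|f-m_y|\le10\alpha/\varphi$. Since $|h_0-\mathbb Eh_0|\le2$,
$$\frac{m_{1}-m_{-1}}2\,\mathrm{Cov}(y,h_0)=\mathrm{Cov}(m_y,h_0)\ge\frac\beta2-\alpha-\frac{20\alpha}\varphi\ge\frac\beta4.$$
As $0<\mathrm{Cov}(y,h_0)\le1$, we get $m_1-m_{-1}\ge\beta/2$.

Thus $\mathbb Em_y$ lies between $m_{-1}$ and $m_1$, at distance at least $\beta/6$ from each. The empirical mean $\hat\mu$ of $f$ is within $\alpha+10\alpha/\varphi<\beta/12$ of $\mathbb Em_y$. So $h=\mathrm{sign}(f-\hat\mu)$ errs only when $|f-m_y|\ge\beta/12$. By Markov's inequality, this has probability at most $120\alpha/(\varphi\beta)$. ∎

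The next lemma gives features whose approximation error shrinks with the current angle while their complexity stays fixed.

**Lemma A.2.** *Let $x$ be isotropic log-concave and let $\xi,\theta\in(0,1/2]$. From a unit vector $v$ we can construct a $B$-bounded feature map $\Phi$ with the following property. For every unit vector $w$ within angle $\theta$ of $v$, some $a$ with $\|a\|\le B$ satisfies*
$$\mathbb E|a\cdot\Phi(x)-\mathrm{sign}(w\cdot x)|\le C\xi\theta.$$
*Here $B=d^{K_0(\xi)}$, where $K_0$ depends only on $\xi$. For Gaussian $x$, $K_0(\xi)=\tilde O(1/\xi^2)$.*

*Proof.* Let $\psi$ be the envelope in Lemma B.1(b), and choose $R\ge1$ with $\int_{|u|>R}|u|\psi(u)\,du\le\xi$. Let $k$ be the degree given by Lemma B.3 for accuracy $\xi/R$. Split $[-2R\theta,2R\theta]$ into $J=\lceil4R/\xi\rceil$ intervals $I_j$ of length at most $\xi\theta$, and pick a point $s_j\in I_j$. With $s=v\cdot x$, define
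$$\Phi(x)=\Big(\mathbf 1\{|s|>2R\theta\}\,\mathrm{sign}(s),\ \big(\mathbf 1\{s\in I_j\}\,\Pi_k(x)\big)_{j\le J}\Big).$$

The vector $w$ is a positive multiple of $v+\lambda e$, for a unit vector $e\perp v$ and some $0\le\lambda\le\tan\theta\le2\theta$. Put $u=e\cdot x$, so that the target is $\mathrm{sign}(s+\lambda u)$. Let $G$ equal $\mathrm{sign}(s)$ when $|s|>2R\theta$, and $\mathrm{sign}(s_j+\lambda u)$ when $s\in I_j$. There are three sources of error.

1. Outside the band, $G$ differs from the target only if $2R\theta<|s|\le2\theta|u|$. This has probability at most $\int_{|u|>R}4\theta|u|\psi(u)\,du\le4\xi\theta$.
2. Inside the band, $G$ differs from the target only if $|s+\lambda u|\le\xi\theta$. This has probability at most $2\xi\theta\int\psi$.
3. On each $I_j$, the function $G$ is a step function of $u$, possibly constant. Replacing it by the polynomial $p_j(u)$ of Lemma B.3 costs at most $\sum_j|I_j|\,\xi/R=4\xi\theta$ in $L^1$.

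The resulting function is $a\cdot\Phi(x)$ with $\|a\|^2\le1+J4^k$. Also $\|\Phi\|\le\|\Pi_k\|$, and $J,k$ depend only on $\xi$. In the Gaussian case, $R=O(\sqrt{\log(1/\xi)})$ and $k=\tilde O(1/\xi^2)$. ∎

*Proof of Theorem 3.1.* Any classifier $h(x)$ supplies noisy labels for both views, through the pairs $(x,h(x))$ and $(x',h(x))$. By Lemmas B.2 and B.1(c), there are constants $c_1,\theta_0>0$ such that the following holds for all $\theta\le\theta_0$:

> $(*)$ If $h$ has error at most $c_1\theta$ and $\eta\le c_1\theta$, then in time $\mathrm{poly}(d,1/\theta,1/\zeta)$ we can find, with probability $1-\zeta$, unit vectors $v,v'$ within angle $\theta$ of $w,w'$.

Take $\theta_0\le1/2$ small enough that $\mathrm{sign}(v\cdot x)$ then has error at most $1/20$. A classifier $h$ of error at most $1/20$ is a $\frac12$-weak predictor, because
$$\mathrm{Cov}(h,y)\ge\mathrm{Var}(y)-2\,\mathbb E|h-y|\ge\tfrac89-\tfrac15.$$

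*First round.* Let $\alpha=c_2\varphi\beta$ for a small constant $c_2$, and let $k$ be the degree in Lemma B.3 for accuracy $\alpha/2$. If the constant $c$ in the theorem is small enough, then $2\eta\le\alpha/2$. So Lemma A.1 applies with $\Phi=\Phi'=\Pi_k$ and gives error at most $Cc_2\le c_1\theta_0$. By $(*)$, we obtain vectors within angle $\theta_0$ of the targets.

*Later rounds.* Suppose that $v,v'$ are within angle $\theta$ of $w,w'$, where $c_3\epsilon\le\theta\le\theta_0$ and $c_3$ is a small constant. Apply Lemma A.2 in each view with $\xi=c_4\varphi$. For small $c$ we have $\eta\le\xi\theta$, so the features approximate $y$ in $L^1$ to within $\alpha=Cc_4\varphi\theta$.

Apply Lemma A.1 with the $\frac12$-weak predictor $\mathrm{sign}(v\cdot x)$. The resulting error is at most $Cc_4\theta$, which is at most $c_1\theta/2$ for a small constant $c_4$. By $(*)$, we obtain vectors within angle $\theta/2$.

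After $T=O(\log(2/\epsilon))$ rounds, the angles are at most $c_3\epsilon$. By Lemma B.1(c), both halfspaces then have error at most $Cc_3\epsilon+\eta\le\epsilon$. Each of the $2T$ subroutine calls uses fresh examples and $\zeta=1/(40T)$, so all succeed with probability at least $0.95$.

The running time is a fixed polynomial in $1/\epsilon$, $1/(\varphi\beta)$ and the largest $B$ used. For Gaussian marginals, $B=d^{\tilde O(1/(\varphi\beta)^2)}$ in the first round and $B=d^{\tilde O(1/\varphi^2)}$ afterwards. ∎

### A.3 Proof of Theorem 3.2

Let $\alpha=c_5\varphi^2$ for a small constant $c_5$. By Lemma B.3 and the bound $\eta\le c\varphi^2$, there are polynomials $f_*=a_*\cdot\Pi_k(x)$ and $g_*=a_*'\cdot\Pi_k(x')$ with
$$\mathbb E(f_*-y)^2\le\alpha,\qquad\mathbb E(g_*-y)^2\le\alpha,\qquad\|a_*\|,\|a_*'\|\le2^k.$$
Here $k$ depends only on $\varphi$, and $k=\tilde O(1/\varphi^4)$ for Gaussian marginals.

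Set $\lambda=\alpha4^{-k}$. For $z=(a,a')$, write $f=a\cdot\Pi_k(x)$ and $g=a'\cdot\Pi_k(x')$, and define the quadratic forms
$$\mathcal E(z)=\mathbb E(f-g)^2+\lambda\|z\|^2,\qquad\mathcal W(z)=\mathrm{Var}(f).$$
Apply Chebyshev's inequality to the first and second moments of the features. With $d^{O(k\log(k+1))}/\alpha^2$ examples and probability $0.99$, the empirical versions satisfy, for all $z$,
$$|\hat{\mathcal E}(z)-\mathcal E(z)|,\ |\hat{\mathcal W}(z)-\mathcal W(z)|,\ |\hat{\mathbb E}f-\mathbb Ef|^2\ \le\ \tfrac\lambda2\|z\|^2\ \le\ \tfrac12\mathcal E(z).$$

For $z_*=(a_*,a'_*)$ we have $\mathcal E(z_*)\le6\alpha$. Hence $\hat{\mathcal E}(z_*)\le9\alpha$ and $\hat{\mathcal W}(z_*)\ge(\sqrt{8/9}-\sqrt\alpha)^2-3\alpha\ge3/4$.

Maximizing $\hat{\mathcal W}/\hat{\mathcal E}$ is a generalized eigenvalue problem. Solving it to within a factor of two gives $z$ with $\hat{\mathcal W}(z)=1$ and $\hat{\mathcal E}(z)\le24\alpha$. For this $z$,
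$$\mathbb E(f-g)^2\le48\alpha,\qquad\mathrm{Var}(f)\ge1-24\alpha,\qquad|\hat{\mathbb E}f-\mathbb Ef|^2\le24\alpha.$$
By (4), $\|f-m_y\|_2\le0.01$ when $c_5$ is small. The standard deviation of $m_y$ is then at least $0.9$, so $|m_1-m_{-1}|\ge1.8$.

Both labels have probability at least $1/3$, so $\mathbb Em_y$ is at distance at least $0.6$ from each of $m_1,m_{-1}$. Therefore $\hat{\mathbb E}f$ lies between them, at distance more than $1/2$ from each. By Chebyshev's inequality, one of the two classifiers $\pm\mathrm{sign}(f-\hat{\mathbb E}f)$ has error at most $0.001$.

Choose the classifier that agrees with the labeled example. With probability at least $0.999$ it is the accurate one, and hence a $\frac12$-weak predictor. Theorem 3.1 completes the proof. ∎

### A.4 Proof of Theorem 4.1

Let $L$ be the largest even integer that is at most $1/(8\varphi)$. Set
$$\theta=\frac{\pi}{2L}\le C\varphi,\qquad\rho=\cos\theta,\qquad k=80\kappa,\qquad m=d-1.$$
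The *base distribution* consists of a fair bit $\sigma$ and an independent pair $X=(X_1,Z)$, $X'=(X_1',Z')$ of $\rho$-correlated standard Gaussian vectors, with $Z,Z'\in\mathbb R^m$. The views are $(x,x')=(X,X')$ if $\sigma=0$, and $(x,x')=(X,X)$ if $\sigma=1$. In this proof, $\mathbb E$ and $\Pr$ refer to the base distribution.

For a unit vector $v\in\mathbb R^m$, let $w=(1,v)/\sqrt2$ in part (a) and $w=(0,v)$ in part (b). Put
$$t=v\cdot Z,\quad t'=v\cdot Z',\quad u=w\cdot X,\quad u'=w\cdot X',\quad y=\mathrm{sign}(u).$$
The law of $(X_1,X_1',t,t')$ does not depend on $v$, and $u,u'$ are functions of these four variables.

**Step 1: removing crossing pairs.** Define
$$F=\{uu'<0,\ |u-u'|\le r\}\ \text{ in (a)},\qquad F=\{uu'<0\}\ \text{ in (b)},$$
where $r^2=2\theta^2\log(2+\theta/\eta)\le C\varphi^2\log(2\varphi/\eta)$. Let $\mathcal P$ be the space of integrable functions of $(X_1,X_1',t,t')$ that, for each fixed $(X_1,X_1')$, are polynomials in $(t,t')$ of total degree at most $k$. We claim that
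$$\mathbb E[|f|\mathbf 1_F]\le\tfrac14\mathbb E|f|\quad\text{for all }f\in\mathcal P.\tag{6}$$

In part (a), condition on $X_1$, $X_1'$ and $t-t'$. This fixes $u-u'$, while $s=(t+t')/\sqrt{2+2\rho}$ remains standard Gaussian. The event $uu'<0$ is the event $|u+u'|<|u-u'|$, and $u+u'$ equals $s\sqrt{1+\rho}$ plus a constant. So $F$ confines $s$ to an interval of length at most $2r$. Lemma B.4 then gives (6) with the factor $Cr\sqrt k$, which is at most $1/4$ for small $c$.

In part (b), condition on $X_1,X_1'$ and change coordinates linearly so that $(t,t')$ becomes a standard Gaussian in the plane. Then $F$ consists of two sectors, each of angle $\theta$. On every circle about the origin, $f$ is a trigonometric polynomial of degree at most $k$. Each of its $2k+1$ Fourier coefficients is bounded by the average of $|f|$, so its maximum modulus is at most $2k+1$ times that average. This gives (6) with the factor $(2k+1)\theta/\pi$, which is at most $1/4$ for small $c$.

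By Lemma B.5, there is a function $\ell_0(X_1,X_1',t,t')$ that vanishes on $F$, lies in $[2/3,4/3]$ off $F$, and satisfies $\mathbb E[(\ell_0-1)f]=0$ for all $f\in\mathcal P$. Swapping the two views preserves $F$, $\mathcal P$ and the law of $(X,X')$. By averaging, we may take $\ell_0$ invariant under this swap.

**Step 2: restoring the marginals.** Let $\mu(X_1,t)=\mathbb E[\ell_0\mid X_1,t]$ and $\ell_1=2-\mu(X_1,t)$. Define $P_v$ by giving it density $\ell=\ell_\sigma\in[0,2]$ with respect to the base distribution. Both $\ell_0$ and $\ell_1$ have mean one, so $\sigma$ remains a fair bit.

Given $\sigma=0$, each view has density $\mu$ relative to the Gaussian. Given $\sigma=1$, each has density $2-\mu$. Both views are therefore exactly standard Gaussian under $P_v$.

Moreover, given $(\sigma,X_1,X_1')$, the function $\ell-1$ is orthogonal to all polynomials in $(t,t')$ of degree at most $k$. For $\sigma=0$ this is the defining property of $\ell_0$. For $\sigma=1$, the conditional expectation of such a polynomial given $t$ is a polynomial in $t$ of degree at most $k$. Given $X_1$, the function $1-\mu$ is orthogonal to these.

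**Step 3: noise and the weak predictor.** The first view determines $y$ exactly. With $w'=w$, the second view errs only if $\sigma=0$ and $uu'<0$. In part (b) this has probability zero under $P_v$.

In part (a), $D=u-u'$ is a centered Gaussian of variance $2-2\rho\le\theta^2$. It is independent of $u+u'$, whose density is at most $1/2$. The error of the second view is therefore at most
$$\tfrac12\cdot\tfrac43\Pr\big(|u+u'|<|D|,\ |D|>r\big)\le\mathbb E\big[|D|\mathbf 1\{|D|>r\}\big]\le\theta e^{-r^2/(2\theta^2)}\le\eta.$$
In part (a), $w$ makes angle $\pi/4$ with the first coordinate axis, so $\mathrm{sign}(x_1)$ has covariance $1/2$ with $y$.

**Step 4: expansion.** Fix a label $b$ and sets $S,S'$. Let $H=\{x:b\,w\cdot x>0\}$ and $p=P_v(x\in S\mid y=b)$. Let $\bar S$ be the union of $S\cap H$ and its reflection in $w^\perp$, and define $\bar S'$ likewise. Then $\bar S$ has Gaussian measure $p$. Write $E$ for the event $\mathbf 1_{\bar S}(X)\neq\mathbf 1_{\bar S'}(X')$.

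Take independent standard Gaussian vectors $U,V$, and set $G_j=U\cos(j\theta)+V\sin(j\theta)$ for $0\le j\le L$. Consecutive vectors are $\rho$-correlated, while $G_0$ and $G_L$ are independent. Test the even-indexed vectors for membership in $\bar S$ and the odd-indexed ones for membership in $\bar S'$. If the first and last outcomes differ, then some two consecutive outcomes differ. Hence
$$L\Pr(E)\ge2p(1-p)\ge\min\{p,1-p\}.$$

The event $E$ is invariant under reflecting either vector in $w^\perp$. Since $\rho>0$, the joint density over the four reflected pairs is largest when both vectors are on the same side. So $\Pr(E,\ X,X'\in H)\ge\Pr(E)/4$.

Pairs in $H\times H$ lie outside $F$, so $\ell_0\ge2/3$ on them. Using $P_v(y=b)=\Pr(\sigma=0)=1/2$, we obtain
$$P_v\big(\mathbf 1_S(x)\ne\mathbf 1_{S'}(x')\mid y=b\big)\ge\frac23\cdot\frac{\Pr(E)}4\ge\frac{\min\{p,1-p\}}{6L}\ge\varphi\min\{p,1-p\}.$$
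This implies (2).

**Step 5: hiding the direction.** Two random unit vectors in $\mathbb R^m$ have inner product larger than $m^{-1/40}$ in absolute value with probability at most $2\exp(-m^{0.95}/2)$. By a union bound, there is a set $\mathcal V$ of $N=\lfloor\exp(m^{0.95}/5)\rfloor$ unit vectors containing no such pair.

Apply Lemma B.6 to $g=\ell-1$, with $j=k+1$ and $\tau=d^{-\kappa}$. Its condition $d^{-k/40}\ge2m^{-(k+1)/40}$ holds for large $d$. So for each query, the base expectation is a valid answer under $P_v$ for all but $4d^{2\kappa}$ vectors $v\in\mathcal V$.

Next fix a classifier $h$. Since $x$ is Gaussian under $P_v$, error at most $1/5$ means $\mathbb E[h(X)y]\ge3/5$. The quantity $\mathbb E\big|\mathbb E[y\mid X_1]\big|$ equals $1/2$ in part (a) and $0$ in part (b). So $h$ must have correlation at least $1/10$ with $g=y-\mathbb E[y\mid X_1]$. By Lemma B.6 with $j=1$, this holds for at most $400$ vectors $v\in\mathcal V$ when $d$ is large.

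Let the oracle return the base expectation whenever it is valid, and the true expectation otherwise. Fix the learner's random bits and labeled sample, and consider the run in which every query receives its base expectation. The learner can succeed for $v$ only if some answer in this run is invalid for $P_v$, or if the output of this run is accurate for $P_v$. The number of such $v$ is at most
$$M=4d^{2\kappa}\exp(d^{0.9})+400.$$

Finally, under any $P_v$, a labeled example has density at most $4$ with respect to a base example carrying an independent uniform label. That reference law does not depend on $v$. Changing measure to it shows that the success probability, averaged over $v\in\mathcal V$, is at most $4^{d^{0.9}}M/N=o(1)$. ∎

## B Helper Lemmas

The first two lemmas are known. For Lemma B.1, see Lovász and Vempala (2007) and Section 3.1 of Awasthi et al. (2017). Lemma B.2 is Theorem 1.1 of Awasthi et al. (2017).

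**Lemma B.1.** *Let $x\in\mathbb R^d$ be isotropic log-concave.*

*(a) Every homogeneous halfspace has probability at least $1/e$.*

*(b) For orthonormal $v,e$, the density of $(v\cdot x,e\cdot x)$ at $(s,u)$ and the density of $e\cdot x$ at $u$ are both at most $\psi(u)=C\exp(-c|u|)$. For Gaussian $x$, one can take $\psi=\gamma$.*

*(c) Two homogeneous halfspaces at angle $\theta$ disagree with probability between $c\theta$ and $C\theta$.*

*(d) $\mathbb E\|x\|^p\le(Cp\sqrt d)^p$ for $p\ge1$.*

**Lemma B.2.** *There are constants $c,\epsilon_0>0$ such that the following holds for $\epsilon<\epsilon_0$. Let $x$ be isotropic log-concave, and let $z$ be any label with $\Pr(z\ne\mathrm{sign}(w\cdot x))\le c\epsilon$. From samples of $(x,z)$, in time $\mathrm{poly}(d,1/\epsilon,1/\zeta)$, one can find with probability $1-\zeta$ a vector $v$ with $\Pr(\mathrm{sign}(v\cdot x)\ne\mathrm{sign}(w\cdot x))\le\epsilon$.*

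**Lemma B.3.** *For every $\alpha\in(0,1/2]$ there is an integer $k$ with the following property. For each $t\in[-\infty,\infty]$, let $s_t(u)=\mathrm{sign}(u+t)$. Then some polynomial $p$ of degree at most $k$ and coefficient norm at most $2^k$ satisfies*
$$\int\big(|p-s_t|+|p-s_t|^2\big)\,\psi\le\alpha.$$
*For $\psi=\gamma$, one can take $k=O(\alpha^{-2}\log(1/\alpha))$.*

*Proof.* The finite measure $\psi(u)\,du$ has an exponential moment, so polynomials are dense in $L^2(\psi)$. The family $\{s_t\}$ is a continuous image of $[-\infty,\infty]$ in this space, and is therefore compact. Finitely many polynomials thus suffice for all $t$. Choose $k$ large enough for their degrees and coefficients.

For $\psi=\gamma$ we smooth and then truncate, following Feldman, Kothari and Vondrák (2017). Let $u,\tilde u$ be standard Gaussians with correlation $r\in(0,1)$, and set $\bar s(u)=\mathbb E[s_t(\tilde u)\mid u]$. The values $s_t(u)$ and $s_t(\tilde u)$ differ only if $|u+\tilde u+2t|\le|u-\tilde u|$. The sum $u+\tilde u$ has bounded density and is independent of $u-\tilde u$, so this event has probability $O(\sqrt{1-r})$. Hence
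$$\|s_t-\bar s\|_2^2\le2\|s_t-\bar s\|_1=O(\sqrt{1-r}).$$

Let $p$ be the Hermite expansion of $\bar s$ up to degree $k$. Then $\|\bar s-p\|_2\le r^k$ and $\|p\|_2\le1$. Take $r=1-c\alpha^2$ and $k=\lceil C\alpha^{-2}\log(1/\alpha)\rceil$. The coefficients of the orthonormal Hermite polynomial of degree $n$ have absolute values $\sqrt{n!}/(2^j\,j!\,(n-2j)!)\le2^{n/2}$. So the coefficient norm of $p$ is at most $(k+1)^{3/2}2^{k/2}\le2^k$. ∎

**Lemma B.4.** *Every polynomial $f$ on $\mathbb R$ of degree at most $k$, with $k\ge1$, satisfies $\sup_s|f(s)|\gamma(s)\le C\sqrt k\int|f|\gamma$.*

*Proof.* Since $\gamma$ decreases away from zero, $|f(s)|\gamma(s)\le|f(0)|\gamma(0)+\int|f'|\gamma$. Also,
$$|f(0)|\le\int_0^1(|f|+|f'|)\le C\int(|f|+|f'|)\gamma.$$
The claim now follows from Freud's inequality $\int|f'|\gamma\le C\sqrt k\int|f|\gamma$, which is the case $p=1$ of Theorem 1 in Eskenazis and Ivanisvili (2018). ∎

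**Lemma B.5.** *Let $\mathcal P$ be a linear space of integrable functions on a probability space, and let $F$ be an event with $\mathbb E[|f|\mathbf 1_F]\le\frac14\mathbb E|f|$ for all $f\in\mathcal P$. Then there is a function $\ell$ that vanishes on $F$, lies in $[2/3,4/3]$ off $F$, and satisfies $\mathbb E[\ell f]=\mathbb Ef$ for all $f\in\mathcal P$.*

*Proof.* The hypothesis gives $|\mathbb E[f\mathbf 1_F]|\le\frac13\mathbb E[|f|\mathbf 1_{F^c}]$. So $f\mathbf 1_{F^c}\mapsto\mathbb E[f\mathbf 1_F]$ is a well-defined linear functional of norm at most $1/3$ on a subspace of $L^1(F^c)$. By the Hahn–Banach theorem, it is represented by a function $q$ with $|q|\le1/3$. Take $\ell=(1+q)\mathbf 1_{F^c}$. ∎

**Lemma B.6.** *Consider the base distribution of Appendix A.4 and let $\omega=(\sigma,X_1,X_1')$. Let $g(\omega,t,t')$ satisfy $\mathbb Eg^2\le1$ and be orthogonal, given $\omega$, to all polynomials in $(t,t')$ of degree less than $j$. Put $g_v=g(\omega,v\cdot Z,v\cdot Z')$.*

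*Let $\mathcal V$ be a set of unit vectors whose pairwise inner products are at most $\iota$ in absolute value, and let $\tau>0$ satisfy $\tau^2\ge2\iota^j$. Then for every random variable $q$ with $|q|\le1$, at most $4/\tau^2$ vectors $v\in\mathcal V$ satisfy $|\mathbb E[qg_v]|\ge\tau$.*

*Proof.* The vectors $U=(Z+Z')/\sqrt{2+2\rho}$ and $V=(Z-Z')/\sqrt{2-2\rho}$ are standard Gaussian and independent of each other and of $\omega$. Given $\omega$, expand $g_v$ in Hermite polynomials of $(v\cdot U,v\cdot V)$. Only degrees $n\ge j$ occur. The degree-$n$ parts for $v$ and $\bar v$ have inner product $(v\cdot\bar v)^n$ times their common squared norm, and parts of different degrees are orthogonal. Hence $|\mathbb E[g_vg_{\bar v}]|\le\iota^j$ for distinct $v,\bar v\in\mathcal V$.

Suppose that $A$ vectors satisfy $\mathbb E[qg_v]\ge\tau$. Summing over them and applying Cauchy–Schwarz,
$$A^2\tau^2\le\mathbb E\Big(\sum_vg_v\Big)^2\le A+A^2\iota^j\le A+A^2\tau^2/2.$$
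Thus $A\le2/\tau^2$. The same bound applies to $-q$. ∎
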